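# 0-Step Capturability in Frictional Multi-Contact: Hinges, Screws and the Limits of the Ballistic Test

Claude

*Autonomous unpublished manuscript*

*Abstract* — The 3D Variable Height Inverted Pendulum can stop without stepping when its ballistic trajectory passes above the foot. We ask for which frictional multi-contact stances this test is exact. We assume constant angular momentum, no force or reach limits, and a nondegenerate stance with a bounded static equilibrium region. For almost every placement of point contacts with given Coulomb cones, none having the vertical on its boundary, we prove a dichotomy. If the static region is the polygon spanned by the contacts that can carry the weight alone, the test is exact above an explicit, possibly non-planar, contact surface. If the static region is any larger, then at every height the robot can be released at rest somewhere outside it and still recover, with constant height and arbitrarily small accelerations. In this second case, if all friction cones point upward, no choice of contact surface makes the test exact. The cause is a screw of nonzero pitch in the dual of the contact wrench cone.

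## I. Introduction

After a push, a legged robot has to decide whether its current contacts are enough to stop. This property is called 0-step capturability. It is usually studied on a model of the Center of Mass (CoM) with constant angular momentum. With constant height and flat ground, the Capture Point decides it [1].

Allowing the height to change gives the Variable Height Inverted Pendulum (VHIP). Koolen et al. found its capturable states in 2D with a point foot [2]. García, Griffin and Pratt solved the 3D case with a convex Contact Surface and unlimited friction [3, Lemma 3]: the free-fall parabola of the CoM must pass above the Contact Surface. We call this the *ballistic test*. It implies that the foot must meet the *ballistic line*, the horizontal projection of the parabola. For non-coplanar contacts, they suggest using an outer approximation as Contact Surface, and they leave multi-contact friction open. Input bounds for the VHIP are studied in [4], [5].

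The statics of frictional multi-contact are well understood. The CoM positions that allow equilibrium form a vertical prism over a convex *static region* [6]. Or and Rimon describe this region for a class of stances and study the non-static motions that can develop at the contacts [7]. Dynamic feasibility at a given instant is described by the contact wrench cone [8].

The multi-contact capturability methods we know of restrict the motion or approximate the answer. Del Prete et al. assume that the CoM only needs to accelerate against its velocity [9]. Wang et al. compute a set of admissible velocities from a linear pendulum model [10]. Learned models are used in [11], [12].

In this work we ask which stances obey the ballistic test when all friction constraints and internal forces are kept. The main contributions are the following, all for the *regular* stances defined in Section II:

- Prove that the test is necessary and sufficient, in an explicit workspace, when the tipping axes of the stance form a closed polygon in space (Theorem 1).
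- Give a necessary and sufficient condition for recovery by small motions around a smooth boundary point of the static region (Theorem 2).
- Prove that, for generic point contacts with Coulomb friction, either the static region is the classical support polygon and the test is exact, or the robot can recover from rest outside the static region at every height (Theorem 3).
- Show that in the second case straight-line motions lose an open set of capturable states and, for upward friction cones, no Contact Surface repairs the test (Corollaries 2 and 3).

Section II presents the model. Section III treats the stances where the test is exact, and Section IV the mechanism that breaks it. Section V proves the dichotomy and works out an example. Section VI discusses what remains open.

## II. Multi-Contact Model

### A. Dynamical model

With constant angular momentum and forces taken per unit mass, the CoM obeys

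$$\ddot r=f-ge_z,\qquad (f,\ r\times f)\in C. \tag{1}$$

Where:

- $r=(x,y,z)$ is the CoM, and $\bar r=(x,y)$ is its horizontal projection;
- $e_z$ is the upward unit vector, and $g>0$ is the gravity constant;
- $f$ is the total contact force, measurable and locally bounded in time;
- $C\subset\mathbb R^6$ is the convex cone of wrenches that the contacts can apply.

A force satisfying (1) is *admissible* at $r$. For contact points $p_1,\dots,p_N$ with closed convex friction cones $K_i$, we have

$$C=\Big\{\sum_i(f_i,\ p_i\times f_i):\ f_i\in K_i\Big\}. \tag{2}$$

Only the resultant has to pass through the CoM.

### B. Static region, limiting twists and hinges

Holding the CoM at rest over $s\in\mathbb R^2$ takes the wrench $g\,w(s)$, where $w(s)=(e_z,(s,0)\times e_z)$. The static region is $S=\{s:w(s)\in C\}$.

We call the stance **regular** if $C$ is closed, $S$ is bounded, and $w(s_0)\in\operatorname{int}C$ for some $s_0$. By convexity, $w(s)\in\operatorname{int}C$ then holds exactly for $s\in\operatorname{int}S$. All stances below are regular.

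A *twist* is a rigid velocity field $V(r)=v+\omega\times r$. Its pairing with the wrench $(f,r\times f)$ is $V(r)\cdot f$. Let $C^*$ be the cone of twists that pair nonnegatively with $C$. Then $f$ is admissible at $r$ if and only if

$$V(r)\cdot f\ge0\quad\text{for all }V\in C^*. \tag{3}$$

For point contacts, $V\in C^*$ means that each $V(p_i)$ lies in the dual cone $K_i^*$.

The vertical component $V_z$ is an affine function of $\bar r$ alone. For nonzero $V\in C^*$, it is nonnegative on $S$ and positive at $s_0$. We say that such a $V$ is **limiting** at $s\in\partial S$ if $V_z(s)=0$.

Every supporting line of $S$ is the zero line of $V_z$ for some limiting twist. To see this, separate $\operatorname{int}C$ from the convex set of wrenches $w(s)$ with $s$ in the closed outer half-plane. A boundary point is *smooth* if it has only one supporting line.

If a limiting twist is a pure rotation, we call its axis a **hinge**. A hinge is not vertical and projects onto a supporting line of $S$. We say that it *passes over* the points of that line. The edges of a flat foot on level ground are hinges. Any other limiting twist is a screw of nonzero pitch.

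### C. Ballistic trajectory

A *workspace* is a set $W=\{z>\varphi(x,y)\}$, with $\varphi:\mathbb R^2\to\mathbb R$ convex and bounded below. Leaving $W$ counts as a fall. Let

$$U_W=\{r\in W:\ \bar r\in\operatorname{int}S\}.$$

A state $(r_0,\dot r_0)$ is **capturable in $W$** if some solution of (1) starting there stays in $W$ and converges to rest at a point of $U_W$. The ballistic trajectory of the state is

$$r_b(\tau)=r_0+\tau\dot r_0-\tfrac12g\tau^2e_z,\qquad\tau\ge0.$$

One half of the ballistic test holds in every regular stance.

**Lemma 1**: *If $r_0\in W$ and the ballistic trajectory meets $U_W$, the state is capturable in $W$.*

*Proof:* Apply no force until the CoM reaches a point $r_1\in U_W$, with velocity $v$. The function $z-\varphi$ is concave along the parabola, so this arc stays in $W$.

Since $w(\bar r_1)\in\operatorname{int}C$, there are a ball $B\subset U_W$ around $r_1$ and a number $\kappa>0$ such that every force with $|\bar f|\le\kappa f_z$ is admissible throughout $B$. Choose $I>\max(|\bar v|/\kappa,\ |v_z|+g)$, and apply the constant force $(-\bar v,I)/\delta$ for a time $\delta\le1$. The velocity is bounded independently of $\delta$, so the CoM stays in $B$ if $\delta$ is small.

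The velocity is now vertical and upward. Let the CoM fly to its apex, and hold it there with $f=ge_z$. □

The other half holds for forces of pendulum type. The next lemma is the necessity part of [3, Lemma 3], in the form we need. We include a short proof, based on the integral identity behind the boundedness condition of [4].

**Lemma 2**: *Let $U\subset\mathbb R^3$ be open, convex and invariant under upward translation. Suppose that $f=u(r-p)$ on $[0,T]$, where $u\ge0$ and $p\in\operatorname{cl}U$ are bounded and measurable. If $r(T)\in U$, then the initial ballistic trajectory meets $U$.*

*Proof:* Solve $\ddot\psi=u\psi$ with $\psi(T)=0$ and $\dot\psi(T)=-1$. Then $\psi$ is nonnegative and convex on $[0,T]$. Put

$$A=-\dot\psi(0)=1+\int_0^Tu\psi\,dt,\qquad\tau=\psi(0)/A.$$

Integrating $\frac d{dt}(\psi\dot r-\dot\psi r)=-u\psi p-g\psi e_z$ gives

$$r_0+\tau\dot r_0-\frac{ge_z}A\int_0^T\psi\,dt=\frac1A\Big(r(T)+\int_0^Tu\psi p\,dt\Big). \tag{4}$$

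The right side is an average of points of $\operatorname{cl}U$ with positive weight on $r(T)$, so it lies in $U$. Convexity gives $\psi(t)\ge A(\tau-t)$. Hence $\tau\le T$ and $\int_0^T\psi\,dt\ge A\tau^2/2$. So $r_b(\tau)$ is at or vertically above the point (4). □

## III. Stances with a Hinge Polygon

### A. Necessary and sufficient condition for balance

A stance has a **hinge polygon** $P_1,\dots,P_k\in\mathbb R^3$ if $S$ is the polygon with vertices $\bar P_1,\dots,\bar P_k$, in counterclockwise order, and every line $P_jP_{j+1}$ is a hinge. Indices are cyclic, and the points need not be coplanar.

We take as Contact Surface $CS$ the lower boundary of the convex hull of the $P_j$. After subdividing its faces if needed, it consists of $k-2$ triangles separated by $k-3$ diagonals. Let $W$ be the set of points strictly above the planes of all these triangles and strictly higher than the lowest $P_j$. For a horizontal foot, this is the half-space above the ground.

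**Theorem 1**: *Consider a regular stance with a hinge polygon, with $CS$ and $W$ as above. A state with $r_0\in W$ is capturable in $W$ if and only if its ballistic trajectory passes strictly above a point of $CS$ that is not on the rim of $CS$.*

The proof shows that internal forces cannot move the line of the resultant off $CS$.

*Proof:* Over $S$, the boundary of $W$ is $CS$. The condition therefore says that the ballistic trajectory meets $U_W$, and Lemma 1 gives sufficiency.

For necessity, let $f$ be admissible at $r\in W$, and put $q_j=r-P_j$. The rotation about $P_jP_{j+1}$ whose vertical component is nonnegative on $S$ is

$$V_j(r)=(P_{j+1}-P_j)\times(r-P_j)=q_j\times q_{j+1}. \tag{5}$$

By (3), $\det(f,q_j,q_{j+1})\ge0$ for every $j$.

Orient each triangle of $CS$ counterclockwise as seen from above. Call an oriented side $(a,b)$ *bad* if $\det(f,q_a,q_b)<0$. No side on the rim is bad. A diagonal has opposite orientations in its two triangles, so it is bad in at most one of them. There are more triangles than diagonals, so some triangle $(a,b,c)$ has no bad side.

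Since $r$ is above the plane of this triangle, $\det(q_a,q_b,q_c)>0$. Cramer's rule gives

$$f=u_aq_a+u_bq_b+u_cq_c,\qquad u_a,u_b,u_c\ge0.$$

Thus $f=u(r-p)$ with $u\ge0$ and $p\in CS\subset\operatorname{cl}U_W$. Along a motion in $W$, choose the first suitable triangle from a fixed list. This makes $u$ and $p$ measurable and locally bounded. A capturing motion enters $U_W$ in finite time, so Lemma 2 applies. □

### B. Point contacts

Call contact $i$ **level** if $e_z\in\operatorname{int}K_i$, so that it can carry the weight alone. The **support polygon** $S_0$ is the convex hull of the projections of the level contacts. We always have $S_0\subset S$.

**Corollary 1**: *If a regular stance of point contacts has $S=S_0$, then level contacts over the vertices of $S_0$ form a hinge polygon, and Theorem 1 applies.*

*Proof:* Let $P_j,P_{j+1}$ be level contacts over consecutive vertices. Take a limiting twist $V$ whose vertical component vanishes along that edge. Then $V(P_j)$ lies in the dual of the friction cone and is orthogonal to the interior vector $e_z$. Hence $V(P_j)=0$, and likewise $V(P_{j+1})=0$. So $V$ is a rotation about $P_jP_{j+1}$. □

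When $S_0$ has nonempty interior, this also gives a finite test: $S=S_0$ if and only if the twists (5) satisfy $V_j(p_i)\in K_i^*$ for all $i,j$.

## IV. Recovery from Outside the Static Region

### A. Necessary and sufficient condition for local recovery

Let $r_*$ project to $\partial S$. We call $r_*$ **recoverable** if the following holds for every $\delta>0$: all states in some neighborhood of $(r_*,0)$ can be brought to rest over $\operatorname{int}S$ by a solution of (1) with $|r-r_*|\le\delta$ and $|\ddot r|\le\delta$.

Such a neighborhood contains states that are outside the static prism and moving away from it.

**Theorem 2**: *In a regular stance, let $r_*$ project to a smooth point of $\partial S$. Then $r_*$ is recoverable if and only if no hinge meets the vertical line through $r_*$ at or below $r_*$. In that case, nearby states at the height of $r_*$ with $\dot z=0$ can be recovered at constant height.*

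First we explain the mechanism. Choose coordinates with $r_*=(0,0,z_*)$ and $S\subset\{x\le0\}$. Every twist that is limiting at $\bar r_*$ can be scaled to have $V_z=-x$. It then has the form

$$V(r)=(z-h-my,\ \ \beta+mx,\ \ -x). \tag{6}$$

Its angular velocity is $(0,1,m)$ and its pitch is $\beta/(1+m^2)$. For $\beta=0$, it is the rotation about the hinge $\{x=0,\ z=h+my\}$. To first order around rest at $r_*$, the constraint (3) reads

$$(z_*-h)\,\ddot x+\beta\,\ddot y\ \ge\ gx.$$

With $\beta=0$ and $h<z_*$, this is an inverted pendulum. With $\beta\ne0$, an acceleration *along* the boundary allows an acceleration *inward*. The robot can cancel the sideways velocity later, once it is inside.

*Proof of Theorem 2:* Suppose first that a twist (6) with $\beta=0$ and $h\le z_*$ lies in $C^*$. With $\zeta=z-h-my$, the constraint (3) becomes exactly

$$\zeta\ddot x\ge x(\ddot\zeta+g).$$

Take $\delta$ so small that $|\ddot r|\le\delta$ implies $\ddot\zeta+g\ge g/2$. Start at rest with $x_0>0$ and $\zeta_0>0$, which is possible arbitrarily close to $r_*$. As long as $x$ and $\zeta$ are positive, we have $\ddot x>0$, hence $x\ge x_0$ and $\zeta\ge gx_0/(2\delta)$. So both stay positive forever, and $r_*$ is not recoverable. This is the classical flat-ground argument (see [13]) in sheared coordinates.

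Now suppose that there is no such twist.

*Step 1: a direction.* Let $M$ be the set of twists (6) in $C^*$. It is nonempty, closed and convex. It is bounded, because all its elements have the same pairing with the interior wrench $w(s_0)$.

The vectors $V(r_*)=(z_*-h,\beta,0)$ with $V\in M$ therefore form a compact convex set in the horizontal plane. By hypothesis, this set misses the closed ray $\{(\alpha,0,0):\alpha\ge0\}$. Strict separation gives a horizontal vector $d$ with $d_x\le0$ and $V(r_*)\cdot d>0$ on $M$. After perturbing and rescaling $d$, we have

$$d_x=-1,\qquad0<c_1\le V(r_*)\cdot d\le c_2\quad\text{for all }V\in M.$$

*Step 2: a motion.* Write the initial state as $(r_*+\varepsilon a,\ \varepsilon b)$ with $|a|,|b|\le1$. Let $\rho_1$ be the cubic that takes position $a$ and velocity $b$ to rest at $0$ during $[0,1]$, extended by zero. Both $\rho_1$ and $\ddot\rho_1$ are bounded by an absolute constant.

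Put $\gamma=g/(4c_2)$. For $A>0$, define $\sigma$ by $\sigma(0)=\dot\sigma(0)=0$ and

$$\ddot\sigma=\begin{cases}A,&0\le t<1,\\-\gamma A,&1\le t<1+1/\gamma,\\0,&t\ge1+1/\gamma.\end{cases}$$

Then $\sigma\ge0$ always, $\sigma\ge A/2$ for $t\ge1$, and $\sigma$ is eventually constant. We use the motion

$$r=r_*+\varepsilon\rho,\qquad\rho=\rho_1+\sigma d.$$

For any twist $V$ with angular velocity $\omega$,

$$V(r)\cdot f=gV_z(r_*)+\varepsilon D_V+\varepsilon^2(\omega\times\rho)\cdot\ddot\rho, \tag{7}$$

where $D_V=V(r_*)\cdot\ddot\rho+g(\omega\times\rho)_z$.

For $V\in M$ we have $(\omega\times\rho)_z=-\rho_x$. On $[0,1)$ this gives $D_V\ge Ac_1-c_3$, with $c_3$ independent of $A$, $a$, $b$ and $V$. For $t\ge1$ it gives $D_V\ge-\gamma Ac_2+gA/2=gA/4$. Fix $A$ so that $D_V\ge1$ for all $t$, $a$, $b$ and $V\in M$.

*Step 3: admissibility.* Let $\Sigma$ be the compact set of unit twists in $C^*$. The functions $\rho$ and $\ddot\rho$ are bounded uniformly in $t,a,b$. Hence $D_V$ has a uniform positive lower bound on a relatively open subset of $\Sigma$ containing all unit twists that are limiting at $\bar r_*$. On the rest of $\Sigma$, compactness gives a positive lower bound for $V_z(r_*)$.

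So (7) is positive on all of $\Sigma$ for every sufficiently small $\varepsilon$, uniformly in $t,a,b$. The wrench then stays in $\operatorname{int}C$. In particular, the final rest position is over $\operatorname{int}S$.

Displacement and acceleration are $O(\varepsilon)$, so $r_*$ is recoverable. If $a$ and $b$ are horizontal, the whole motion is horizontal. □

### B. Consequences for the ballistic test

A CoM that hangs below its hinge swings back, which is no surprise. Where there is no hinge at all, recovery is possible however high the CoM is above the contacts.

**Corollary 2**: *Suppose that a regular stance has a smooth point of $\partial S$ with no hinge over it. Then, at every height, some rest states outside the static prism can be brought to rest inside it, at constant height and with arbitrarily small acceleration. Moreover, in every workspace there is a nonempty open set of capturable states whose entire ballistic line misses $S$.*

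*Proof:* Theorem 2 applies for every $z_*$, which gives the first claim. For the second, choose $r_*\in W$ and take $\delta$ smaller than its distance to $\partial W$. Consider a nearby state with $x>0$ and a small nonzero velocity along the $y$ axis. Its ballistic line misses the compact set $S$, and this persists under small perturbations. □

No straight-line motion can stop these states. So the assumption of [9] loses capturable states in these stances, even among states that need only small accelerations.

One may hope to restore the test by enlarging the Contact Surface. Call a stance **upward** if $f_z\ge c\,|(f,\tau)|$ for all $(f,\tau)\in C$ and some $c>0$. This holds in (2) whenever every nonzero vector of every $K_i$ has a positive vertical component.

**Corollary 3**: *Suppose that the stance of Corollary 2 is also upward. Then there are no workspace $W$ and set $CS\subset\mathbb R^3$ such that the states with $r_0\in W$ are capturable in $W$ exactly when their ballistic trajectory passes strictly above a point of $CS$.*

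*Proof:* Suppose that $W$ and $CS$ exist. By Theorem 2, some rest state $r_0\in W$ with $\bar r_0\notin S$ is capturable. So $CS$ has a point vertically below $r_0$. Every state positioned vertically above $r_0$ then passes the test, whatever its velocity. We show that one of them is not capturable.

Place the origin so that $W\subset\{z>1\}$. A nonzero admissible force at $r\in W$ has the form $f=u(r-p)$, with $u=f_z/z$ and $p$ in the plane $z=0$. The upward condition bounds $|p|$. Let $D$ be an open disc containing $S$, $\bar r_0$ and all such $\bar p$. Choose a horizontal unit vector $n$ with $n\cdot r_0>n\cdot(s,0)$ for all $s\in S$.

There is a height $Z\ge z_0$ such that $n\cdot p<n\cdot r_0$ whenever $\bar r\in D$ and $z\ge Z$. Indeed, $f/f_z\to e_z$ as $z\to\infty$. Since $C$ is closed, every limit point of $\bar p$ then lies in $S$.

Start at $(\bar r_0,Z+1)$ with velocity $vn$, where $v>0$. Since $\ddot z\ge-g$, we have $z\ge Z$ until time $\sqrt{2/g}$. During this time, and while $\bar r\in D$,

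$$n\cdot\ddot r\ge u\,n\cdot(r-r_0),$$

so $n\cdot\dot r\ge v$. For large $v$, every motion in $W$ therefore reaches $\partial D$ in projection.

At the first such instant, the horizontal velocity does not point into $D$. The ballistic trajectory from that state thus misses $U=D\times(0,\infty)$. By Lemma 2, the CoM never returns over $D$, so it is not captured. □

## V. Generic Stances with Coulomb Friction

In this section we show that Corollaries 1 and 2 cover almost every regular stance. We fix circular cones $K_1,\dots,K_N$ with friction coefficients $0<\mu_i<\infty$ and with $e_z\notin\partial K_i$. Only the positions $p=(p_1,\dots,p_N)\in\mathbb R^{3N}$ vary.

### A. Loaded contacts and general position

An *equilibrium* at $s\in S$ is a choice of forces $f_i\in K_i$ with resultant $w(s)$. Contact $i$ is *loaded* if $f_i\ne0$. We sort boundary points by their loaded contacts, in the spirit of the static analysis in [7].

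- If only contact $i$ is loaded, then it is level and $s=\bar p_i$.
- If only $i$ and $j$ are loaded and $\bar p_i\ne\bar p_j$, balance of the yaw moment puts both forces in the vertical plane $\Xi_{ij}$ through $p_i$ and $p_j$. Then $s$ is on the line $\bar p_i\bar p_j$.

A *tangent plane* of contact $i$ is a plane touching $p_i+K_i$ along a generator. At most two tangent planes of a contact are parallel to a given direction. A plane through $p_i$ contains at most two generators. For a nonzero force $f_i\in\partial K_i$, we write $\pi_i$ for the tangent plane along $f_i$ and $\nu_i$ for its inward unit normal.

Let $V$ be limiting at $s$. The terms of $\sum_iV(p_i)\cdot f_i=V_z(s)=0$ are nonnegative, so they all vanish. At every loaded contact, therefore,

$$V(p_i)=0,\quad\text{or}\quad f_i\in\partial K_i\ \text{ and }\ V(p_i)\parallel\nu_i. \tag{8}$$

If $V$ is a rotation about a hinge $H$, this becomes

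$$p_i\in H,\quad\text{or}\quad f_i\in\partial K_i\ \text{ and }\ H\subset\pi_i. \tag{9}$$

We use three conditions of general position.

**(G1)** No three contacts are collinear, and the plane through three contacts is not a tangent plane of any of the three.

**(G2)** For $i\ne j$, the line $p_ip_j$ is not vertical and does not contain a generator of $p_i+K_i$. The plane $\Xi_{ij}$ is not a tangent plane of contact $i$.

Under (G2), take non-parallel generators of contacts $i$ and $j$ lying in $\Xi_{ij}$. Their tangent planes cut $\Xi_{ij}$ in two crossing lines, so these planes meet in a line. We call it a *cross line* of the pair. Each pair has at most four cross lines.

**(G3)** No cross line of a pair passes through a third contact or lies in a tangent plane of a third contact.

Conditions (G1) and (G2) fail only on proper algebraic subsets of $\mathbb R^{3N}$. For fixed $p_i,p_j$, failure of (G3) confines the third contact to finitely many planes. So all three conditions hold for almost every $p$.

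**Lemma 3**: *Suppose that an equilibrium at $s\in\partial S$ has, among its loaded contacts, three that satisfy (G1). Then the limiting twist at $s$ is unique up to scale, and $s$ is smooth.*

*Proof:* Call these contacts $1,2,3$. By (8), $V(p_i)=\alpha_i\nu_i$ if $f_i\in\partial K_i$, and $V(p_i)=0$ otherwise. The points are not collinear, so the at most three unknowns $\alpha_i$ determine $V$.

Rigidity gives three linear equations,

$$(V(p_i)-V(p_j))\cdot(p_i-p_j)=0,$$

each involving at most two unknowns. By (G1), no $\nu_i$ is normal to the plane $p_1p_2p_3$. So every unknown has a nonzero coefficient in some equation.

With two unknowns, the rank is therefore at least one. With three, a nonzero equation omits an unknown that appears in another equation, so the rank is at least two. In every case the solution space has dimension at most one. Each supporting line comes from a limiting twist, so $s$ has only one. □

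### B. Counting hinges

**Lemma 4**: *For almost every $p$, if the stance is regular, only finitely many hinges pass over boundary points that have an equilibrium with three or more loaded contacts.*

We use two standard consequences of semialgebraic triviality [14, Ch. 9]. If a semialgebraic map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$. If a semialgebraic set of dimension at most $n$ is mapped semialgebraically to $\mathbb R^n$, almost every fiber is finite.

*Proof:* Assume (G1), and let $H$ be such a hinge. Only finitely many lines contain two contacts.

Suppose that $H$ contains exactly one loaded contact $p_1$, and let $2,3$ be two other loaded contacts. By (9), $\pi_2$ and $\pi_3$ contain $H$, hence $p_1$. This leaves at most two choices for each plane. The planes are distinct by (G1), so $H=\pi_2\cap\pi_3$ has finitely many possibilities.

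In the remaining case, $H\subset\pi_i$ for every loaded contact. Let $\mathcal Z$ be the set of pairs $(p,H)$ such that $p$ satisfies (G1), $H$ is a non-vertical line, and some equilibrium with at least three loaded contacts has this property. This set is semialgebraic, and it is enough to show $\dim\mathcal Z\le3N$.

Lines form a family of dimension four. For fixed $H$, each loaded contact must lie in one of at most two planes through $H$, and that plane fixes the direction of its force. There are three cases.

*Four or more loaded contacts.* For fixed $H$, the positions have dimension at most $3N-4$.

*Three loaded contacts with independent forces.* For fixed $H$ and fixed planes, the equation $f_1+f_2+f_3=e_z$ determines the forces. The yaw balance $\sum_i(p_i\times f_i)_z=0$ is then an affine equation in the positions. Sliding $p_i$ along the direction $\omega$ of $H$ keeps it in its plane and changes the left side at the rate $(\omega\times f_i)_z$. These rates cannot all vanish, since the forces would then lie in the span of $\omega$ and $e_z$. So the positions again have dimension at most $3N-4$.

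*Three loaded contacts with dependent forces.* The forces sum to $e_z$, so they lie in one vertical plane through the origin. Such planes form a one-parameter family. Hence $(\nu_1,\nu_2,\nu_3)$ lies in a set of dimension at most one that does not depend on $p$. The $\nu_i$ are not all parallel, since otherwise the planes $\pi_i$ would coincide, against (G1). So they determine the direction of $H$. Thus $H$ lies in a family of dimension at most three, and for each $H$ the positions have dimension at most $3N-3$.

In each case the total dimension is at most $3N$. □

### C. The dichotomy

**Theorem 3**: *Fix $N$ Coulomb cones with positive finite friction coefficients, none having $e_z$ on its boundary. For almost every $p\in\mathbb R^{3N}$, if the stance is regular, exactly one of the following holds.*

*(A) $S=S_0$. The stance has a hinge polygon, and the ballistic test is exact in the sense of Theorem 1.*

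*(B) $S\ne S_0$. Some smooth point of $\partial S$ has no hinge over it, and the conclusions of Corollary 2 hold.*

*Proof:* Case (A) is Corollary 1. For case (B), assume (G1)–(G3) and the conclusion of Lemma 4. Suppose that $S\ne S_0$ and that a hinge passes over every smooth point of $\partial S$. We derive a contradiction.

First, $S$ is a polygon. Choose an equilibrium at each smooth boundary point. If it loads at most two contacts, the point is on one of the lines $\bar p_i\bar p_j$. Otherwise it is under one of the finitely many hinges of Lemma 4. Smooth points are dense in the boundary of a planar convex body. So $\partial S$ lies in finitely many lines.

Since $S\ne S_0$, some vertex $s$ of $S$ is not the projection of a level contact. An equilibrium at $s$ thus loads at least two contacts. By Lemma 3 it loads exactly two, say $1$ and $2$.

One of the two edges at $s$ is not contained in the line $\bar p_1\bar p_2$. Let $H$ be a hinge over the midpoint of that edge. It passes over the whole edge, including $s$, and it does not lie in $\Xi_{12}$.

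So $H$ misses one of the two contacts, say $p_1$. By (9), $f_1\in\partial K_1$ and $H\subset\pi_1$. By (G2), $\pi_1\cap\Xi_{12}$ is the line of action of $f_1$, and this line does not contain $p_2$. Hence $p_2\notin H$. Applying (9) again gives $f_2\in\partial K_2$ and $H\subset\pi_2$.

The forces $f_1$ and $f_2$ are not parallel. Otherwise one of them would be a positive multiple of $e_z$ on the boundary of its cone. Therefore $H=\pi_1\cap\pi_2$ is a cross line of the pair.

The midpoint of the edge is off the line $\bar p_1\bar p_2$, so an equilibrium there loads a third contact. By (9), $H$ passes through that contact or lies in one of its tangent planes. This contradicts (G3). □

Combining Theorem 3 with Corollary 3 answers our question for upward stances.

**Corollary 4**: *Under the assumptions of Theorem 3, for almost every $p$ that gives a regular upward stance, the ballistic test is exact for some workspace and some set $CS$ if and only if $S=S_0$.*

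### D. An example with one foot on a ramp

Lengths are in meters, and all three contacts have $\mu=1/3$. The contact $p_1=(0.13,0,0)$ is on a ramp with normal $(0,3,4)/5$, too steep to be level. The contacts $p_{2,3}=(-0.12,\pm0.6,0)$ are on horizontal ground.

Take the twist (6) with $h=0$, $m=3/13$ and $\beta=0.36$. Then

$$V(p_1)=0.13\,(0,3,-1),\qquad V(p_{2,3})=\tfrac{0.12}{13}(\mp15,36,13).$$

At each contact, the normal component is one third of the length of the tangential component. So $V\in C^*$, and $S\subset\{x\le0\}$. The forces

$$f_1=\tfrac1{150}(0,24,72),\qquad f_{2,3}=\tfrac1{150}(\pm5,-12,39)$$

form an equilibrium at the origin, which is therefore on $\partial S$.

The stance is regular. The cones point upward, so $C$ is closed and $S$ lies in the triangle of the contacts. Also, $S$ contains the triangle $0,\bar p_2,\bar p_3$. A twist of $C^*$ with $V_z=0$ at an interior point of $S$ has $V_z\equiv0$ and vanishes at the level contacts $p_2,p_3$, so it is zero. Hence $w(s)\in\operatorname{int}C$ at such points.

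By Lemma 3, the origin is smooth and $V$ is its only limiting twist up to scale. Since $\beta\ne0$, Corollaries 2 and 3 apply.

The effect is not only infinitesimal. Put $d=(-1,2,0)$, and move the CoM along $r=p_1+\ell d+0.5e_z$. The point $q=p_1+0.25d$ lies between $p_2$ and $p_3$, so those contacts can apply at $q$ any force of their common cone. For $0\le\lambda\le1$, apply

$$g(1-\lambda)(e_z+d/5)\ \text{ at }p_1,\qquad g\lambda(e_z-d/7)\ \text{ at }q.$$

Both forces satisfy the friction constraints. Zero moment about the CoM and the force balance give

$$\ell=\tfrac1{10}+\tfrac{11}{140}\lambda,\qquad\ddot\ell=g\big(\tfrac15-\tfrac{12}{35}\lambda\big). \tag{10}$$

Release the robot at rest with $\ell=0.1$, that is, at $(0.03,0.2,0.5)$. This is at least 3 cm outside a static region whose extent in $x$ is 12 cm.

Under (10), the CoM reaches $\lambda=1$ with $\dot\ell^2=2g\cdot11/4900$. From then on, push only from $q$, so that $\ddot\ell=-2g(0.25-\ell)$. The tilt of the force decreases, so it stays admissible. The CoM stops at $\ell=0.25-\sqrt{14}/70\approx0.197$.

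By (10) with $\lambda=7/12$, the point $\ell=7/48$ projects into $S$. The stopping point lies over the interior of the triangle formed by that projection, $\bar p_2$ and $\bar p_3$. The robot has therefore recovered at constant height, with acceleration below $0.45g$.

## VI. Discussion

In case (B) we have not found the full set of capturable states. Lemma 1 gives an inner bound, and Theorem 2 shows that it is strict. For upward stances, Corollary 3 shows that an exact description cannot have the form of a ballistic test. The size of the recoverable margin as a function of pitch and height remains open.

Theorem 3 concerns independently placed point contacts, so the corners of a flat foot may fall in its exceptional set. Theorems 1 and 2 still hold for such stances, and for friction pyramids, but we do not claim that they cover all of them. Unbounded static regions are not treated.

As in [2], [3], sufficiency of the ballistic test may require large forces and high jumps. The recoveries of Theorem 2 require neither, since their total wrench stays arbitrarily close to the static one. Throughout, we assume that the robot can select any wrench of $C$, which requires control of the internal forces.

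## VII. Conclusion

For generic regular stances with Coulomb friction, a static computation decides whether the robot balances as it would on a single foot. If the static region equals the support polygon, the tipping axes close up, and the ballistic test is exact in the workspace they define. If the static region is larger, some smooth boundary point is limited only by screws of nonzero pitch. Near that point the robot can trade motion along the boundary for motion across it. It can then stop even though its ballistic line never meets the static region.
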